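\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand\R{\mathbb{R}}
\newcommand\cc{\bm{c}}
\newcommand\e{\bm{e}}
\newcommand\g{\bm{g}}
\newcommand\p{\bm{p}}
\newcommand\uu{\bm{u}}
\newcommand\vv{\bm{v}}
\newcommand\w{\bm{w}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\bz{\bm{0}}
\newcommand\eps{\epsilon}
\newcommand\nrm[1]{\Vert #1\Vert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\aff}{aff}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The best constants in a single potential for accelerated gradient
and geometric descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth, strongly convex functions with condition number $\kappa$,
Karimi and Vavasis found one computable potential that contracts by
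$1-1/\sqrt{\kappa}$ under accelerated gradient (AG), geometric descent
(GD) and linear conjugate gradient. They remarked that the constant $1$
in the numerator might be improvable. Each of the three methods, run
alone, has a constant of at least $4/3$ as $\kappa\to\infty$.

We show that no potential shared by AG and GD improves the constant.
For every fixed cycle of $a\ge1$ AG steps and $b\ge1$ GD steps, the
worst-case asymptotic factor per step is
$$1-\left(\frac{a+\sqrt2\,b}{a+b}+o(1)\right)\frac{1}{\sqrt\kappa}
\qquad(\kappa\to\infty).$$
The worst case is over functions on a Hilbert space and over all initial
states whose radius is a valid error bound. The formula holds even if GD
is told the exact radius. In particular, alternating the two methods is
slower in the worst case than running either one. A small change in the
Karimi--Vavasis potential attains both optimal constants, $1$ for an AG
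step and $\sqrt2$ for a GD step.

With the original initialization and radius updates, and with a cycle
whose length is proportional to $\sqrt\kappa$, constants arbitrarily close
to $1$ already occur for quadratics in two variables.
\end{abstract}

\section{Common potentials for first-order methods}

Let $f$ be $\ell$-strongly convex with an $L$-Lipschitz gradient, let
$\x^*$ be its minimizer, and let $\kappa=L/\ell$. Karimi and Vavasis
\cite{KV} gave a joint analysis of Nesterov's accelerated gradient (AG)
\cite{Nesterov}, the geometric descent (GD) of Bubeck, Lee and Singh
\cite{BLS}, and, for quadratic $f$, conjugate gradient (CG) \cite{HS}.
They attach to each method a center $\y_k$ and a computable radius
$\tilde\sigma_k$ satisfying
\begin{equation}
\tilde\sigma_k^2\ge\nrm{\y_k-\x^*}^2+\frac{2(f(\x_k)-f(\x^*))}{\ell},
\qquad
\tilde\sigma_{k+1}^2\le\left(1-\frac1{\sqrt\kappa}\right)\tilde\sigma_k^2.
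\label{eq:kv}
\end{equation}
Since the potential is shared, steps of different methods can be mixed.
In \cite[Section 7]{KV} they raise the possibility that the factor in
\eqref{eq:kv} can be improved to $1-c/\sqrt\kappa$ for some $c>1$. We
call $c$ the {\em constant} of a factor $1-(c+o(1))/\sqrt\kappa$.

What is known about the individual methods supports this possibility.
The Chebyshev bound for CG has constant $4$. For AG, Lessard, Recht and
Packard \cite{LRP} observed numerically that the classical bound is
loose, and Gannot \cite{Gannot} proved a bound with constant $4/3$.
Pokutta and Stellato \cite{PS} have recently determined the exact
asymptotic rate of AG and shown that $4/3$ is sharp. For GD, a short
argument in Section~\ref{sec:upper} gives $\sqrt2$. The oracle lower
bound of Drori and Taylor \cite{DT22} excludes only constants above $2$,
the constant of the triple momentum method \cite{TMM}. Finally,
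\cite[Section 11]{KV} contains an example in which one step contracts
the error measure in \eqref{eq:kv} with constant $1$. That example
concerns one measure and one step, and the bound $4/3$ shows that AG
cannot sustain such behavior.

We prove that AG can sustain it once GD steps are inserted. The results
are as follows.
\begin{enumerate}
\item
A hybrid that repeats a fixed cycle of $a\ge1$ AG steps and $b\ge1$ GD
steps has worst-case constant exactly $(a+\sqrt2b)/(a+b)$
(Theorem~\ref{thm:main}). Here the dimension is unrestricted, and the
run may begin at any state satisfying the first inequality of
\eqref{eq:kv}. The constant is below $4/3$ whenever $b\le4a$. It is
about $1.207$ for strict alternation, and it tends to $1$, not to $4/3$,
as the GD steps become rare.
\item
Consequently, a potential valid for all such runs, computable or not,
has constant at most $1$ on AG steps and at most $\sqrt2$ on GD steps
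(Corollary~\ref{cor:pot}). One computable potential attains both values
(Theorem~\ref{thm:upper}).
\item
With the initialization and the radius formulas of \cite{KV}, one GD
step after every $\lfloor T\sqrt\kappa\rfloor$ AG steps gives the
constant $1+(\ln9)/T$ on a suitable quadratic in two variables, for any
fixed $T\ge1$ (Theorem~\ref{thm:quad}). On quadratics, AG alone has
constant $2$ \cite{LRP}.
\end{enumerate}

The main work is the lower bound in the first item, which occupies
Sections~\ref{sec:constr} and~\ref{sec:analysis}. It smooths a maximum of
affine functions and introduces new coordinates as the method runs, as
is customary in oracle lower bounds; see \cite{DT22}. The new feature is
that the function uses the line searches of one method to keep the other
method in its slowest regime.

Several other ideas are borrowed. That switching can be slower than each
of its constituents, and that this limits common Lyapunov functions, is
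a basic theme of control theory \cite{Liberzon}. The factor $\sqrt2$ in
our upper bound comes from the interpolation inequality of \cite{THG},
used in the way it is used for the optimized gradient method and its
line-search and strongly convex variants \cite{DT20,PPR}. Slow examples
for methods with exact searches have recently been given by Kuruzov,
Dorofeev and Gasnikov \cite{KDG}. Theirs concern subspace methods with a
fixed memory rather than hybrids with AG.

\section{Notation}

Functions are defined on a real Hilbert space, whose inner product is
written $\x^T\y$. After rescaling $f$ we assume $\ell=1$ and
$L=\kappa>1$. Put $h=\kappa^{-1/2}$ and
\begin{align*}
\gamma(\x)&=2(f(\x)-f(\x^*)), &
\Psi(\x,\y)&=\nrm{\y-\x^*}^2+\gamma(\x),\\
\bar\x&=\x-h^2\nabla f(\x), &
\bar\gamma(\x)&=\gamma(\x)-h^2\nrm{\nabla f(\x)}^2.
\end{align*}
Strong convexity gives $\gamma(\x)\ge\nrm{\x-\x^*}^2$, and smoothness
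gives $\gamma(\bar\x)\le\bar\gamma(\x)$. A difference of two values of
$\gamma$ can be computed without knowing $\x^*$.

A {\em state} is a triple $(\x,\y,\sigma)$. It is {\em valid} if
$\sigma^2\ge\Psi(\x,\y)$. The {\em standard start} of \cite{KV} is the
valid state $(\x_0,\x_0,\sqrt2\nrm{\nabla f(\x_0)})$.

\section{Hybrids of AG and GD}
\label{sec:hybrid}

A step of either method selects a point $\w\in\aff\{\x,\y\}$ and a weight
$\alpha\in[0,1]$, and then sets
\begin{equation}
\g=\nabla f(\w),\qquad \x^+=\w-h^2\g,\qquad
\y^+=(1-\alpha)\y+\alpha(\w-\g).
\label{eq:step}
\end{equation}
The selections, and the new radius $\tilde\sigma$, are those of
\cite[Sections 5 and 10]{KV}.
\begin{align}
&\mbox{\bf AG step}\notag\\
&\w:=(\x+h\y)/(1+h);\qquad \alpha:=h\notag\\
&\tilde\sigma^2:=(1-h)\sigma^2+\gamma(\x^+)-\bar\gamma(\w)
 -(h^{-1}-h)\nrm{\w-\x}^2\label{eq:agrad}\\[2ex]
&\mbox{\bf GD step}\notag\\
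&\w:=\argmin\{f(\z):\z\in\aff\{\x,\y\}\}\notag\\
&s^2:=\sigma^2+\gamma(\w)-\gamma(\x);\qquad
 \delta:=\nrm{\y-\w+\g}\label{eq:sdef}\\
&\alpha:=\frac{\delta^2-\nrm{\g}^2+s^2}{2\delta^2}
 \mbox{ if }0<s^2\le2\nrm{\g}^2;\qquad\alpha:=1\mbox{ otherwise}
 \label{eq:alpha}\\
&\xi^2:=(1-\alpha)s^2+\alpha\nrm{\g}^2-\alpha(1-\alpha)\delta^2
 \label{eq:xi}\\
&\tilde\sigma^2:=\xi^2+\gamma(\x^+)-\gamma(\w)\label{eq:gdrad}
\end{align}
In a GD step, $\g$ is orthogonal to $\x-\w$ and to $\y-\w$. Hence
$\delta^2=\nrm{\y-\w}^2+\nrm{\g}^2$ and $\alpha\in[0,1]$. We place the
line search at the beginning of the step, so that this orthogonality
holds whatever step came before. Repeated GD steps reproduce the
algorithm in \cite{KV}, whose iterates are our points $\w$.

Lemma~\ref{lem:slack} below shows that $(\x^+,\y^+,\tilde\sigma)$ is
valid. A lower bound should not depend on the looseness of this radius,
so we allow the radius to be sharpened. A {\em radius rule} chooses
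$\sigma^+$ with
$$\Psi(\x^+,\y^+)\le(\sigma^+)^2\le\tilde\sigma^2.$$
The choice may be any function of $\kappa$, $\x^*$, $f(\x^*)$, the
initial state, and the values and gradients of $f$ at all points $\x$,
$\w$, $\x^+$ visited so far, together with those points. The {\em
standard rule} takes the upper endpoint, and the {\em exact rule} takes
the lower one. In a run, step $k$ leads from
$(\x_{k-1},\y_{k-1},\sigma_{k-1})$ to $(\x_k,\y_k,\sigma_k)$ and uses the
point $\w_k$ and the weight $\alpha_k$.

Fix a radius rule and a cyclic arrangement of $a$ AG steps and $b$ GD
steps. Define
$$\rho(\kappa)=\sup\ \limsup_{k\to\infty}\nrm{\x_k-\x^*}^{2/k},$$
where the supremum is over the space, the function, the valid initial
state and the starting position in the cycle. Our main result is the
following.

\begin{theorem}
\label{thm:main}
For every radius rule and every fixed cycle with $a\ge1$ and $b\ge1$,
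$$\lim_{\kappa\to\infty}\sqrt\kappa\,(1-\rho(\kappa))
=\frac{a+\sqrt2\,b}{a+b}.$$
\end{theorem}

\begin{corollary}
\label{cor:pot}
Fix a radius rule and real numbers $c_A,c_G$. Suppose that, for
arbitrarily large $\kappa$, every run from a valid state admits finite
numbers $V_k\ge\nrm{\x_k-\x^*}^2$, $k\ge1$, such that
$V_{k+1}\le(1-c_Ah)V_k$ on AG steps and $V_{k+1}\le(1-c_Gh)V_k$ on GD
steps. Then $c_A\le1$ and $c_G\le\sqrt2$.
\end{corollary}

\begin{proof}
The hypothesis gives $\rho(\kappa)^{a+b}\le(1-c_Ah)^a(1-c_Gh)^b$. By
Theorem~\ref{thm:main}, $ac_A+bc_G\le a+\sqrt2b$ for all $a,b\ge1$. Let
one of $a,b$ tend to infinity while the other stays fixed.
\end{proof}

The case $c_G=0$ is included. Thus a potential that merely does not
increase on GD steps cannot improve the constant for AG.

\section{Preliminary lemmas}

The first lemma is the validity argument of \cite{BLS,KV}, with its
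slack recorded.

\begin{lemma}
\label{lem:slack}
For a step of either kind,
$$\tilde\sigma^2-\Psi(\x^+,\y^+)\ge(1-\alpha)(\sigma^2-\Psi(\x,\y))
+\alpha\left(\nrm{\g}^2-\gamma(\w)-\nrm{\w-\g-\x^*}^2\right),$$
and the last expression in parentheses is nonnegative.
\end{lemma}

\begin{proof}
Nonnegativity is the strong convexity inequality between $\w$ and
$\x^*$. The identity
$$\nrm{\y^+-\x^*}^2=(1-\alpha)\nrm{\y-\x^*}^2+\alpha\nrm{\w-\g-\x^*}^2
-\alpha(1-\alpha)\delta^2$$
shows that the claim holds with equality, for any $\w$ and $\alpha$, when
$\tilde\sigma$ is defined by \eqref{eq:sdef}, \eqref{eq:xi} and
\eqref{eq:gdrad}. In an AG step, $\y-\w=(\w-\x)/h$ and
$2\g^T(\w-\x)\ge\gamma(\w)-\gamma(\x)+\nrm{\w-\x}^2$. Therefore
$$\delta^2\ge(h^{-2}+h^{-1})\nrm{\w-\x}^2
+h^{-1}(\gamma(\w)-\gamma(\x))+\nrm{\g}^2.$$
Substitution shows that \eqref{eq:agrad} is at least the value of
\eqref{eq:gdrad} for $\alpha=h$.
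\end{proof}

The second lemma is a rearrangement of the inequality in
\cite[Theorem 4]{THG}. It extends to Hilbert space by restricting $f$ to
the span of the two points and their gradients.

\begin{lemma}[\cite{THG}]
\label{lem:interp}
For all $\w$ and $\z$,
$$\bar\gamma(\z)\ge\bar\gamma(\w)+2\nabla f(\w)^T(\bar\z-\bar\w)
+\frac{\nrm{\bar\z-\bar\w}^2}{1-h^2}.$$
\end{lemma}

The third lemma supplies our examples. A {\em piece} is an affine
function $\Lambda(\z)=r-\cc^T\z$ with $r\le0$. We call $r$ its {\em
intercept} and $\cc$ its {\em slope}.

\begin{lemma}
\label{lem:smooth}
Let $\Phi$ be the supremum of the zero piece and a family of pieces with
bounded slopes, and let
\begin{equation}
f(\w)=\frac{\nrm{\w}^2}{2}+\frac1{1-h^2}
\min_{\z}\left\{\Phi(\z)+\frac{\nrm{\z-(1-h^2)\w}^2}{2h^2}\right\}.
\label{eq:fdef}
\end{equation}
Then $f$ has parameters $\ell=1$ and $L=\kappa$, with $\x^*=\bz$ and
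$f(\x^*)=0$. The minimum in \eqref{eq:fdef} is attained at $\z=\bar\w$.
Moreover:

(a) If a piece with slope $\cc$ equals $\Phi$ at $(1-h^2)\w+h^2\cc$,
then this point is $\bar\w$, and $\nabla f(\w)=\w-\cc$.

(b) For a finite family, $\bar\w=(1-h^2)\w+h^2\cc$ for some convex
combination $\cc$ of the slopes and $\bz$.

(c) Adding pieces that do not exceed $\Phi$ at $\bar\w$ changes neither
$f(\w)$ nor $\nabla f(\w)$.
\end{lemma}

\begin{proof}
The second term of \eqref{eq:fdef} is a rescaled Moreau envelope. It is
convex, and its gradient $((1-h^2)\w-\z)/h^2$, where $\z$ is the
minimizer, has Lipschitz constant $(1-h^2)/h^2=\kappa-1$. Hence
$\nabla f(\w)=(\w-\z)/h^2$, that is, $\z=\bar\w$. The claims about
$\x^*$ follow from $\Phi\ge0=\Phi(\bz)$. Parts (a) and (b) follow from
the optimality condition $(1-h^2)\w-\z\in h^2\partial\Phi(\z)$. In (c),
the function being minimized does not decrease anywhere and is unchanged
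at its minimizer.
\end{proof}

\section{A sharper computable potential}
\label{sec:upper}

For $k\ge1$ define
$$S_k=\sigma_k^2+\bar\gamma(\w_k)-\gamma(\x_k).$$
Then $S_k\ge\sigma_k^2\ge\Psi(\x_k,\y_k)$, and $S_k$ is computable under
the standard rule. Let $\hat h\in(0,1)$ solve $\hat h^2=(2-\hat h)h^2$,
so that $\hat h=\sqrt2h+O(h^2)$.

\begin{theorem}
\label{thm:upper}
For every radius rule, every run from a valid state and every $k\ge1$,
we have $S_{k+1}\le(1-h)S_k$ if step $k+1$ is an AG step, and
$S_{k+1}\le(1-\hat h)S_k$ if it is a GD step. In every GD step, even for
$k=0$,
\begin{equation}
\Psi(\w_{k+1},\y_k)\le s^2\le\sigma_k^2,\qquad S_{k+1}\le s^2.
\label{eq:sbounds}
\end{equation}
\end{theorem}

\begin{proof}
For an AG step, \eqref{eq:agrad} gives $S_{k+1}\le(1-h)\sigma_k^2$.

For a GD step, the bounds on $s^2$ follow from validity and the line
search. We claim that
$$\xi^2\le(1-t)s^2+t^2\nrm{\g}^2\qquad\mbox{for all }t\in[0,1].$$
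In the first case of \eqref{eq:alpha}, $\alpha$ minimizes the right-hand
side of \eqref{eq:xi}, and $\delta\ge\nrm{\g}$. In the second case,
$s^2\ge2\nrm{\g}^2$ (note that $s=0$ forces $\g=\bz$), $\xi=\nrm{\g}$,
and $2(1-t)+t^2\ge1$. This proves the claim. By \eqref{eq:gdrad},
\begin{equation}
S_{k+1}\le(1-t)s^2+(t^2-h^2)\nrm{\g}^2.
\label{eq:St}
\end{equation}
The choice $t=0$ completes \eqref{eq:sbounds}.

Now let $k\ge1$ and $\w=\w_{k+1}$. Since $\bar\w_k=\x_k$ and
$\g^T(\x_k-\w)=0$, Lemma~\ref{lem:interp} with $\z=\w_k$ gives
$\bar\gamma(\w_k)\ge\gamma(\w)+h^2\nrm{\g}^2$. Equivalently,
$s^2\le S_k-h^2\nrm{\g}^2$. Inserting this in \eqref{eq:St} yields
$$S_{k+1}\le(1-t)S_k+(t^2-(2-t)h^2)\nrm{\g}^2.$$
Take $t=\hat h$.
\end{proof}

The theorem implies $\rho(\kappa)^{a+b}\le(1-h)^a(1-\hat h)^b$, which is
one half of Theorem~\ref{thm:main}. It also shows that GD alone has
constant at least $\sqrt2$. The proof uses the line search only through
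the orthogonality of $\g$ to $\x-\w$ and $\y-\w$. When $f$ is quadratic
and the points $\w_k$ are the CG iterates from $\x_0=\y_0$, both
orthogonalities hold, so $S_k$ is a potential for CG as well.

To compare hybrids with AG on equal terms, we need Gannot's constant
\cite{Gannot} for arbitrary initial states. We include a short proof of
this known bound.

\begin{lemma}
\label{lem:ag}
Let $0<\eta<1/3$ and $r=1-(1+\eta)h$. For all sufficiently large
$\kappa$, every run consisting of AG steps satisfies
$\sup_k r^{-k}\nrm{\x_k-\x^*}^2<\infty$.
\end{lemma}

\begin{proof}
Take $\x^*=\bz$. Put $\zeta=1-h$ and
$2H_k=(1-h^2)\bar\gamma(\w_k)-\nrm{\x_k}^2$. Consider a step other than
the first, and let $\cc=\w-\g$. Lemma~\ref{lem:interp}, applied to pairs
among $\w$, its predecessor and $\x^*$, gives
$$H\ge0,\qquad H^+\le-\cc^T\x^+,\qquad H^+\le H-\cc^T(\x^+-\x).$$
An AG step satisfies $h\cc=\y^+-\zeta\y$ and $\x^+=\zeta\x+h\y^+$.
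Combining the last two inequalities with weights $1-r$ and $r$, we get
$H^+\le rH-(\y^+-\zeta\y)^T(\y^++\eta\x)$. Define
$$V=2H+A\nrm{\y}^2+2B\x^T\y+C\nrm{\x}^2,\qquad
A=\frac{\zeta^2}{r},\quad B=\frac{\zeta\eta}{r},\quad
C=\frac{\eta(r-\zeta^2)}{r\zeta h}.$$
On expansion the terms in $\x^T\y$ and $\x^T\y^+$ cancel, leaving
$$V^+-rV\le-\nrm{\y^+-\zeta\y}^2+(A+2Bh+Ch^2-1)\nrm{\y^+}^2
-C(r-\zeta^2)\nrm{\x}^2.$$
The middle coefficient is $(3\eta-1)h+O(h^2)$, so $V^+\le rV$ for small
$h$. Finally, $(A,B,C)\to(1,\eta,\eta(1-\eta))$ as $h\to0$, so the
quadratic part of $V$ is positive definite.
\end{proof}

\section{A slow function for a given hybrid}
\label{sec:constr}

The last term of \eqref{eq:agrad} indicates that AG gains over its bound
when $\x$ and $\y$ are far apart. Our function prevents them from
separating. The run is divided into epochs. During an epoch, $\x$ slides
down a single piece of $\Phi$, and each GD step meets an additional steep
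piece that makes the step short. The next epoch opens with a line search
that moves $\x$ toward $\y$. This lowers $\nrm{\x}^2/2$, but it also
climbs a new piece by almost the same amount, so it achieves little
decrease in $f$. The rest of this section makes the construction
precise.

Fix a cycle with $a,b\ge1$, and start it at a GD step that is followed by
an AG step. Choose $\eps\in(0,0.01]$ so small that the number $d>0$
defined by $\sqrt2\,bd^2=a\eps$ is at most $0.01$. An {\em epoch}
consists of a fixed number of full cycles. Let it have $n$ steps, of
which $n_A$ are AG steps and $n_G$ are GD steps, and make it so long that
\begin{equation}
\eps n_A\ge16+8b/a.
\label{eq:long}
\end{equation}
Define
$$N=n_A+\sqrt2n_G,\qquad X=4N^2,\qquad
\mu=\sqrt{(1-\eps)/n_A},\qquad\nu=2^{-1/4}.$$
Number the steps of an epoch $1,\ldots,n$. Let $\mathcal G$ be the set of
GD steps, and let $j_i$ be the number of AG steps among the first $i$.
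For $i\ge2$ we have $j_i\ge1$, and we set
$$\tau_i=\begin{cases}1,&i\notin\mathcal G,\\
(\nu^2+2\mu^2)/(\mu^2j_i),&i\in\mathcal G,\end{cases}
\qquad F_1=0,\qquad F_i=F_{i-1}+\tau_i\mu^2j_i.$$
Summing the increments gives
\begin{equation}
2F_n=\mu^2n_A(n_A+1)+2(n_G-1)(\nu^2+2\mu^2)\le N-\eps n_A+1+4b/a.
\label{eq:Fn}
\end{equation}
None of these numbers depends on $h$. From now on $h$ is sufficiently
small in terms of them, and the constants in $O(\cdot)$ depend on them
only. In particular, those constants are the same in every epoch.

The function is \eqref{eq:fdef}. We begin with $\Phi=0$ and add pieces
while the hybrid runs. Call the points $\x_k$ and $\bar\x_k$ {\em test
points}, and recall that $\x_k=\bar\w_k$. A new piece will never exceed
$\Phi$ at an earlier test point. By Lemma~\ref{lem:smooth}(c), all
earlier values and gradients are then preserved. So are the earlier line
minimizers, which are characterized by their gradients, and so are the
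choices of the radius rule.

Each epoch receives a {\em block} of orthonormal vectors $\e_0$ and
$\e_i$, $i\in\mathcal G$, orthogonal to everything used before. Let
$\x,\y$ and $S$ denote the points and the potential at the start of an
epoch. We describe the epoch in units for which $\nrm{\y}=1$. That is,
vectors are divided by $\nrm{\y}$, while function values and squared
radii are divided by $\nrm{\y}^2$. Let $P$ be the orthogonal projection
onto the span of the preceding block, and put
$$\p=P\y,\qquad\uu=\x-\y,\qquad\nrm{\uu}^2=hU,\qquad
\nrm{\x}^2=1+h(X+\Delta).$$
We maintain four conditions at the start of each epoch.
\begin{itemize}
\item[(I1)] $N-\eps n_A/2\le\Delta\le2N$ and $U\le11X$.
\item[(I2)] $hN/2\le\nrm{\p}^2\le2hN$, and $\nrm{P\z}\le h$ for every
earlier test point $\z$, including $\x$.
\item[(I3)] Every slope $\cc$ of the preceding epoch satisfies
$\nrm{\cc}\le1/h$, $\cc^T\y\ge1/2$ and $\cc^T\x\ge-\sqrt h$. Every older
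slope satisfies $P\cc=\bz$, $\cc^T\y\ge0$ and $\cc^T\x\ge0$.
\item[(I4)] $S\le2(1+1.2d)$.
\end{itemize}
For the first epoch, take orthonormal vectors $\e,\e'$, regard $\{\e\}$
as the preceding block, and set
$$\x=\sqrt{1+h(X+N)}\,\e',\qquad\y=\sqrt{1-hN}\,\e'+\sqrt{hN}\,\e,\qquad
S=\sigma^2=\nrm{\x}^2+\nrm{\y}^2.$$
Then $\sigma^2=\Psi(\x,\y)=2+O(h)$, $\Delta=N$ and $U=N+O(h)$. The test
points $\x$ and $(1-h^2)\x$ are annihilated by $P$, and there are no
slopes yet. Thus (I1)--(I4) hold.

We now prescribe an epoch, indexing its states from
$(\x_0,\y_0)=(\x,\y)$. By continuity there is $\theta\in(0,1)$ such that
$$\w_1=(1-\theta)\x+\theta\y\quad\mbox{satisfies}\quad
\nrm{\w_1}^2=1+hX.$$
At the start of the epoch, add the piece
$$\Lambda_0(\z)=-h-\cc_0^T\z,\qquad
\cc_0=\frac{\mu}{\sqrt h}\e_0-\beta_0\p,\qquad
\beta_0=\frac{h(F_n+2)}{\p^T\w_1}.$$
In each AG step $i$, the prescribed gradient is $\w_i-\cc_0$. For
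$i\in\mathcal G$ with $i>1$, the prescribed line minimizer is
$$\w_i=\x_{i-1}+h\tau_i(\y_{i-1}-\x_{i-1}).$$
For every $i\in\mathcal G$, the prescribed gradient is $\w_i-\cc_i$,
where
\begin{equation}
\cc_i=\frac{\nu}{\sqrt h}\e_i-\beta_i\p,\qquad
\beta_i=-\frac{\w_i^T\uu_i}{\p^T\uu_i},\qquad\uu_i=\w_i-\y_{i-1}.
\label{eq:ci}
\end{equation}
This determines $\x_i=(1-h^2)\w_i+h^2\cc_i$. At that step, add the piece
$$\Lambda_i(\z)=\Lambda_0(\x_i)-\cc_i^T(\z-\x_i).$$
We do not prescribe the GD weight $\alpha_i$. The method computes it from
\eqref{eq:alpha}, and we write $K_i=\nu^2\alpha_i/h$.

\section{Analysis of the construction}
\label{sec:analysis}

\begin{lemma}
\label{lem:epoch}
Assume (I1)--(I4), and let $h$ be sufficiently small. Then the new pieces
have negative intercepts and do not exceed $\Phi$ at earlier test points,
and the hybrid follows the prescription. Conditions (I1)--(I4) hold for
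the next epoch, and
\begin{equation}
1-(1+2\eps)Nh\le\nrm{\y_n}^2\le1.
\label{eq:decay}
\end{equation}
\end{lemma}

\begin{proof}
{\em The opening line search.} The identity
$\nrm{\w_1}^2=(1-\theta)\nrm{\x}^2+\theta-\theta(1-\theta)\nrm{\uu}^2$
gives
\begin{equation}
(1-\theta)\Delta=\theta X+\theta(1-\theta)U.
\label{eq:theta}
\end{equation}
Hence $\theta\le\Delta/X\le1/(2N)<0.01$ and $\theta U\le\Delta$, so
$\theta^2U\le1$. Also $\theta\ge0.99\Delta/(12X)\ge1/(50N)$. Since
$\x=\w_1+\theta\uu$, we have $2\theta\w_1^T\uu=h(\Delta-\theta^2U)$. By
(I1), \eqref{eq:long} and \eqref{eq:Fn},
\begin{equation}
\theta\,\w_1^T\uu\ge h(F_n+3),\qquad\w_1^T\uu=O(h).
\label{eq:height}
\end{equation}
By (I2), $\p^T\w_1=\theta\nrm{\p}^2+O(h^{3/2})$, so $\beta_0=O(1)$.

We proceed by induction over the steps. Along with the assertions about
the pieces and the prescription, we prove that
\begin{equation}
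\beta_i=O(1),\qquad 1-O(h)\le K_i\le1+1.2d+O(h)\qquad(i\in\mathcal G).
\label{eq:ind}
\end{equation}

\medskip\noindent
{\em The trajectory.} With $\cc$ the slope used in step $i$,
\eqref{eq:step} reads
\begin{equation}
\x_i=(1-h^2)\w_i+h^2\cc,\qquad\y_i=(1-\alpha_i)\y_{i-1}+\alpha_i\cc.
\label{eq:rec}
\end{equation}
Put $A_0=0$, $\vv_0=\bz$, and
$$A_i=j_i+\sqrt2\sum_{l\in\mathcal G,\,l\le i}K_l,\qquad
\vv_i=\mu j_i\e_0+\sum_{l\in\mathcal G,\,l\le i}\frac{K_l}{\nu}\e_l.$$
As long as \eqref{eq:ind} holds, the weights are $O(h)$, the slopes are
$O(h^{-1/2})$, and $\x_i-\y_i=O(\sqrt h)$. Therefore \eqref{eq:rec} gives
\begin{equation}
\begin{gathered}
\w_i=\w_1+O(h^{3/2}),\qquad\x_i=\w_1+O(h^{3/2}),\\
\y_i=(1-hA_i)\y+\sqrt h\,\vv_i+O(h^{3/2}).
\end{gathered}
\label{eq:traj}
\end{equation}
For a vector $\e_l$ of the current block and $i\ge2$, it gives more
precisely
\begin{equation}
\e_l^T(\x_i-\x_{i-1})=h^{3/2}\tau_i\,\e_l^T\vv_{i-1}+h^2\e_l^T\cc
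+O(h^{5/2}).
\label{eq:fine}
\end{equation}
The estimate for $\w_i$ uses \eqref{eq:ind} for earlier steps only. Those
for $\x_i$ also use $\beta_i=O(1)$, and only the estimate for $\y_i$ uses
$K_i$.

For $i\in\mathcal G$ we thus have
$\uu_i=(1-\theta)\uu+hA_{i-1}\y-\sqrt h\,\vv_{i-1}+O(h^{3/2})$. Both
$\w_1$ and $\p$ are orthogonal to $\vv_{i-1}$, so
\begin{align*}
\w_i^T\uu_i&=(1-\theta)\w_1^T\uu+hA_{i-1}+O(h^{3/2}),\\
-\p^T\uu_i&=(1-\theta)\nrm{\p}^2+O(h^{3/2}).
\end{align*}
Hence $\beta_i$ is well defined and is $O(1)$. Since
$\p^T\x_i=\theta\nrm{\p}^2+O(h^{3/2})$ and $A_{i-1}\ge0$,
\eqref{eq:height} yields
\begin{equation}
\beta_i\,\p^T\x_i\ge h(F_n+3)-O(h^{3/2}).
\label{eq:beta}
\end{equation}
Next, $\e_0^T\x_1=0$, and \eqref{eq:fine} shows that $\e_0^T\x_i$
increases by $h^{3/2}\tau_i\mu j_i+O(h^{5/2})$ in each later step of
either kind. So for every step $i$,
\begin{equation}
\Lambda_0(\x_i)=h(F_n+1-F_i)+O(h^2)>0.
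\label{eq:L0}
\end{equation}
The intercept of $\Lambda_i$ is
$\Lambda_0(\x_i)+h\nu^2-\beta_i\p^T\x_i$. By \eqref{eq:beta},
\eqref{eq:L0} and $\nu^2<1$, it is at most $-h$, as is the intercept of
$\Lambda_0$.

\medskip\noindent
{\em Comparisons between epochs.} A test point $\z$ of an earlier epoch
is orthogonal to the current block. By (I2), a current piece has value at
most $-h+\beta_i\p^T\z=-h+O(h^{3/2})<0$ there.

Conversely, let $\z_i$ be the minimizer in \eqref{eq:fdef} for $\w=\x_i$
when only the zero piece and the current pieces added through step $i$
are used. By Lemma~\ref{lem:smooth}(b),
\begin{equation}
\z_i=(1-h^2)\x_i+h^2\cc',
\label{eq:zi}
\end{equation}
where $\cc'$ is a convex combination of $\bz$ and the slopes of these
pieces. In particular $\z_i=\w_1+O(h^{3/2})$. We claim that every slope
$\cc$ of an earlier epoch satisfies
\begin{equation}
\cc^T\x_i\ge0,\qquad\cc^T\z_i\ge0,\qquad\cc^T\y_i\ge0.
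\label{eq:old}
\end{equation}
If $\cc$ belongs to the preceding epoch, then (I3) and \eqref{eq:traj}
bound the first two products below by $\theta/2-O(\sqrt h)$, and the
third by $1/2-O(\sqrt h)$. If $\cc$ is older, it is orthogonal to all
current slopes. Each of $\x_i,\z_i,\y_i$ is a nonnegative combination of
$\x$, $\y$ and current slopes, so (I3) again gives \eqref{eq:old}. Thus
all pieces of earlier epochs are negative at $\x_i$ and $\z_i$. By
Lemma~\ref{lem:smooth}(c), $\z_i$ is the test point $\bar\x_i$.

\medskip\noindent
{\em Comparisons within the epoch.} Let $l\in\mathcal G$ and
$1\le k\le n$. As soon as both $\x_l$ and $\x_k$ have been prescribed,
\eqref{eq:traj} gives
\begin{equation}
\Lambda_l(\x_k)=\Lambda_0(\x_l)-\frac{\nu}{\sqrt h}\e_l^T(\x_k-\x_l)
+O(h^2).
\label{eq:Ll}
\end{equation}
Suppose first that $k<l$. Then $\e_l^T(\x_k-\x_l)=-h^{3/2}\nu$ and
$F_l-F_k\ge\nu^2+2\mu^2$. Hence \eqref{eq:L0} and \eqref{eq:Ll} imply
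$$\Lambda_l(\x_k)\le\Lambda_0(\x_k)-2h\mu^2+O(h^2).$$
For the vector $\cc'$ that defines $\z_k$ in \eqref{eq:zi}, we have
$\cc_0^T\cc'\le\mu^2/h+O(h)$ and $\cc_l^T\cc'=O(h)$. The products
$\cc_0^T\x_k$ and $\cc_l^T\x_k$ are $O(h)$. Therefore
$$\Lambda_l(\z_k)\le\Lambda_0(\z_k)-h\mu^2+O(h^2).$$
So adding $\Lambda_l$ disturbs none of the earlier test points.

Suppose next that $k>l$. By \eqref{eq:fine}, \eqref{eq:L0} and
\eqref{eq:Ll},
$$\Lambda_l(\x_k)-\Lambda_0(\x_k)
=-h\sum_{t=l+1}^{k}\tau_t(K_l-\mu^2j_t)+O(h^2).$$
This is negative, because $\mu^2j_t\le1-\eps$ and $K_l\ge1-O(h)$.

We conclude that $\Lambda_0$ equals $\Phi$ at $\x_i$, and so does
$\Lambda_i$ if $i\in\mathcal G$. By Lemma~\ref{lem:smooth}(a), the
prescribed gradient is $\nabla f(\w_i)$. If $i\in\mathcal G$, then
\eqref{eq:ci} and $\e_i^T\uu_i=0$ show that this gradient is orthogonal
to $\uu_i$. That vector is nonzero and parallel to the search line, so
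$\w_i$ is the exact line minimizer.

\medskip\noindent
{\em The GD weight.} The steps taken so far form a run for the current
function, so Theorem~\ref{thm:upper} applies to them. For
$i\in\mathcal G$, let $s_i$ be the number $s$ of that step. Then
\eqref{eq:sbounds} and (I4) give
$$2-O(h)\le\nrm{\w_i}^2+\nrm{\y_{i-1}}^2\le s_i^2\le S\le2(1+1.2d).$$
Also $\nrm{\g}^2=\nu^2/h+O(1)$ and $\nrm{\uu_i}^2=O(h)$. Thus the first
case of \eqref{eq:alpha} applies, and
\begin{equation}
K_i=s_i^2/2+O(h).
\label{eq:Ks}
\end{equation}
This proves \eqref{eq:ind} and completes the induction.

\medskip\noindent
{\em The next epoch.} Write $\vv=\vv_n$ and
$\Delta'=2A_n-\nrm{\vv}^2$. Direct calculation gives
$$\nrm{\vv}^2=(1-\eps)n_A+\sqrt2\sum_{i\in\mathcal G}K_i^2,\qquad
\Delta'=N+\eps n_A-\sqrt2\sum_{i\in\mathcal G}(K_i-1)^2.$$
Since $\sqrt2n_Gd^2=\eps n_A$, \eqref{eq:ind} implies
$$0.98N\le\nrm{\vv}^2\le1.03N,\qquad
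N-0.44\eps n_A-O(h)\le\Delta'\le N+\eps n_A.$$
By \eqref{eq:traj}, with an error $O(h^{3/2})$ in each case,
$$\nrm{\y_n}^2=1-h\Delta',\qquad\nrm{\x_n}^2=1+hX,\qquad
\nrm{\x_n-\y_n}^2=h\left((1-\theta)^2U+\nrm{\vv}^2\right).$$
The first formula proves \eqref{eq:decay}. It also shows that the units
change by a factor $1+O(h)$.

The next value of $\Delta$ is $\Delta'+O(\sqrt h)$, which is in the range
required by (I1). The next value of $U$ is
$(1-\theta)^2U+\nrm{\vv}^2+O(\sqrt h)$. If $U\le10X$, this is below
$11X$. If $U>10X$, then \eqref{eq:theta} gives $\theta U\ge0.9\Delta$, so
$U-(1-\theta)^2U\ge1.7N$, and $U$ decreases. This proves (I1).

The component of $\y_n$ in the current block is
$\sqrt h\,\vv+O(h^{3/2})$, and that of every test point is $O(h^{3/2})$.
This proves (I2). A current slope $\cc$ has $\nrm{\cc}=O(h^{-1/2})$ and
$\cc^T\x_n=O(h)$. Moreover, $\cc_0^T\y_n=1-\eps+O(h)$ and
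$\cc_i^T\y_n=K_i+O(h)$. Earlier slopes are orthogonal to the current
block and satisfy \eqref{eq:old}. This proves (I3).

It remains to show that $S_n\le2(1+1.2d)\nrm{\y_n}^2$. If
$K_i\le1+1.1d$ for some $i\in\mathcal G$, then this follows from
$S_n\le S_i\le s_i^2$ and \eqref{eq:Ks}. This case includes the first
epoch, in which $S=2+O(h)$. Otherwise every $K_i$ exceeds $1+1.1d$, and
so $\Delta'\le N-0.21\eps n_A$. Theorem~\ref{thm:upper} now applies to
all $n$ steps and gives
$$S_n\le(1-hN+O(h^2))S\le\nrm{\y_n}^2S.$$
This proves (I4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
One inequality was obtained in Section~\ref{sec:upper}. For the other,
apply Lemma~\ref{lem:epoch} to each epoch in turn. The units do not grow,
so the slopes are bounded, and Lemma~\ref{lem:smooth} applies to the
family of all pieces. By part (c) of that lemma, the whole trajectory is
a run of the hybrid on this one function. At the end of each epoch,
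$\nrm{\x}\ge\nrm{\y}$ by (I1). Hence \eqref{eq:decay} gives
$\rho(\kappa)^n\ge1-(1+2\eps)Nh$ for all small $h$, and
$$\limsup_{\kappa\to\infty}\sqrt\kappa\,(1-\rho(\kappa))
\le(1+2\eps)\frac Nn=(1+2\eps)\frac{a+\sqrt2\,b}{a+b}.$$
Let $\eps\to0$.
\end{proof}

Two restrictions of the example should be noted. First, its dimension
grows with the length of the run. Any finite part of the run lies in a
finite-dimensional subspace, to which $f$ can be restricted, but the
whole run does not. Second, it begins at a valid state with an exact
radius, not at the standard start. The next section removes both
restrictions for the standard rule and for cycles that lengthen with
$\kappa$.

\section{A quadratic example in two variables}
\label{sec:quad}

This example has a different mechanism. Under the standard rule, a long
sequence of AG steps reduces the error faster than the radius. A GD step
then trusts the radius and moves $\y$ far from $\x^*$.

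\begin{theorem}
\label{thm:quad}
Fix $T\ge1$. Consider the hybrid that repeats one GD step followed by
$m=\lfloor T\sqrt\kappa\rfloor$ AG steps, with the standard start and the
standard rule. For all sufficiently large $\kappa$, there are a quadratic
on $\R^2$ with eigenvalues in $[1,\kappa]$ and a point $\x_0\ne\x^*$ such
that every cycle multiplies $\nrm{\x-\x^*}^2$ by exactly $e^{-T}/9$.
\end{theorem}

\begin{proof}
First consider one coordinate with eigenvalue $1+\omega^2$. Apply
\eqref{eq:step} with $w=1$ and $\alpha=1$, followed by $m$ AG steps, and
call the result $(x_h(\omega),y_h(\omega))$. It depends continuously on
$\omega$. The matrix of an AG step differs by $O(h^2)$ from that of an
Euler step of length $h$ for
$$\dot x=y-x,\qquad\dot y=-y-\omega^2x.$$
The initial values tend to $(1,-\omega^2)$. So as $h\to0$ the iterates
converge, uniformly for $t\in[0,T]$ and bounded $\omega$, to
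$$x(t)=e^{-t}\phi(t),\qquad y(t)=e^{-t}\phi'(t),\qquad
\phi(t)=\cos\omega t-\omega\sin\omega t.$$

Put $q=e^{-T/2}/3$ and $I_k=\{\omega:|\omega T-k\pi|\le\pi/4\}$. For all
large integers $k$, three facts hold. First, $x(T)-q$ has opposite signs
at the endpoints of $I_k$. Second,
$y(T)-x(T)=e^{-T}(-\omega^2\cos\omega T+O(\omega))$ has sign $(-1)^{k+1}$
throughout $I_k$. Third, on $I_k$,
\begin{equation}
\omega^2\int_0^Te^{-t}\phi(t)^2\,dt>0.3\,(1+\omega^2)^2,
\label{eq:int}
\end{equation}
because the left-hand side is asymptotic to $\omega^4(1-e^{-T})/2$.

Fix such a $k$. For small $h$, the intermediate value theorem gives
$\omega_1\in I_k$ and $\omega_2\in I_{k+1}$ with
$x_h(\omega_1)=x_h(\omega_2)=q$. The two numbers $y_h(\omega_j)-q$ have
opposite signs. Let $\lambda_j=1+\omega_j^2$, and take
$f(\x)=(\lambda_1x_1^2+\lambda_2x_2^2)/2$. Choose
$\x_0=(\chi_1,\chi_2)\ne\bz$ such that
\begin{equation}
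\sum_{j=1}^2\lambda_j\chi_j^2\,(y_h(\omega_j)-q)=0.
\label{eq:orth}
\end{equation}

From the standard start, the first GD step has $\w=\x_0$ and $\alpha=1$.
The cycle therefore ends at $\x=q\x_0$. By \eqref{eq:orth},
$\nabla f(\x)^T(\y-\x)=0$ there, so the next line search returns
$\w=q\x_0$, and $s=\sigma$.

We claim that this next GD step also has $\alpha=1$. For the present $f$,
the last expression in parentheses in Lemma~\ref{lem:slack} equals
$\sum_j\omega_j^2w_j^2$. Iterating that lemma over the $m$ AG steps
bounds $\sigma^2$ below by a sum that differs by $o(1)\nrm{\x_0}^2$ from
$$\sum_{j=1}^2\chi_j^2\omega_j^2\int_0^Te^{-(T-t)}e^{-2t}\phi_j(t)^2\,dt,$$
where $\phi_j$ is $\phi$ with $\omega=\omega_j$. By \eqref{eq:int}, for
small $h$,
$$s^2>\frac{2e^{-T}}{9}\sum_{j=1}^2\lambda_j^2\chi_j^2
=2\nrm{\nabla f(q\x_0)}^2.$$
Hence $\alpha=1$ by \eqref{eq:alpha}. The points of the second cycle are
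thus $q$ times those of the first. The lower bound on $s$ used only the
validity of the state preceding the AG steps, so the argument repeats in
every cycle.
\end{proof}

The factor per step is $(e^{-T}/9)^{1/(m+1)}$, whose constant is
$1+(\ln9)/T$. For large $T$ and $\kappa$, this hybrid therefore needs
nearly twice as many steps per digit of accuracy as AG alone needs on its
worst quadratic.

\section{Conclusions}

The constant $1$ in the Karimi--Vavasis potential is not the true
constant of any of their three methods, but it is the best constant that
the methods can share. In a fixed cycle containing both kinds of step, an
AG step is worth $1/\sqrt\kappa$ and a GD step is worth
$\sqrt{2/\kappa}$, to first order and in the worst case. The computable
potential $S_k$ certifies exactly these amounts. The following questions
remain open.
\begin{itemize}
\item
Theorem~\ref{thm:main} identifies only the leading term. We do not know
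the order of the next term, either for a fixed cycle or for the worst
schedule.
\item
We have not proved the formula of Theorem~\ref{thm:main} for runs from
the standard start, or in bounded dimension.
\item
Our schedules are fixed in advance. The examples do not determine the
rate of a hybrid that selects its steps by testing them, such as the
nonlinear conjugate gradient hybrid of \cite{KV}.
\end{itemize}

\end{document}
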